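\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\ec}{\operatorname{ec}}
\newcommand{\ndeg}{\operatorname{ndeg}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Optimal hyperplane covers of the hypercube via extra dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
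\maketitle

\begin{abstract}
For every fixed $k$ and all large $n$, we determine how many hyperplanes are needed to cover all vertices of $\{0,1\}^n$ except those of an arbitrary prescribed $k$-element set $S$. The answer is $n-\rho(S)$, where $\rho(S)$ is the least degree of a polynomial that is non-zero at exactly one point of $S$. Thus the lower bound given by the polynomial method is always attained. This extends the Alon--F\"uredi theorem from one point to any bounded set, and solves a problem of Aaronson, Groenland, Grzesik, Johnston and Kielak. It also determines exactly how many hyperplanes can be saved by embedding a covering problem in more dimensions, an effect discovered by Wagner.
\end{abstract}

\section{Introduction}

Covering problems in the hypercube are among the classical applications of the polynomial method. In 1993 Alon and F\"uredi~\cite{AF} proved that a family of hyperplanes that misses exactly one vertex of $\{0,1\}^n$ has at least $n$ members. Their proof multiplies the equations of the hyperplanes and bounds the degree of the product. It never uses that this polynomial splits into linear factors, and in general a great deal is lost by forgetting this. Every subset of the cube is the zero set of a polynomial of degree at most $n$, while most subsets require on the order of $2^n/n^2$ hyperplanes~\cite{AGGJK,Johnston}.

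With the help of an LP solver, Wagner~\cite{Wagner} found a covering problem that becomes easier when it is placed in a cube of higher dimension: in his example two new coordinates require at most one new hyperplane. Our aim is to find out how far this effect goes. We show that it closes the entire gap between hyperplanes and polynomials. Once there are enough redundant coordinates, each paid for with one hyperplane, a further $d$ hyperplanes can do the work of any polynomial of degree $d$.

A set of bounded size in a cube of large dimension always has many redundant coordinates. We therefore obtain an exact formula for the number of hyperplanes needed to cover its complement. For arbitrary sets such a formula was known only up to size four, and it was open whether $n+C$ hyperplanes suffice for some absolute constant $C$.

The lower bound is short and standard, and the work lies in the construction. A direct attempt to imitate a polynomial of degree $d$ by hyperplanes runs into a hard Diophantine problem. We avoid it by a recursion, in which hyperplanes imitate quadrics, quadrics imitate quartics, and so on. The proofs use no computation.

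Here is a plan of the paper.
\begin{itemize}
\item Section~\ref{sec:results} contains the results and their background.
\begin{itemize}
\item In~\S\ref{sub:main} we state the exact formula, which solves a problem of Aaronson--Groenland--Grzesik--Johnston--Kielak~\cite{AGGJK}, and in~\S\ref{sub:poly} we prove its lower bound.
\item In~\S\ref{sub:padding} we deduce the correct form of the conjecture refuted in~\cite{Wagner}.
\item In~\S\ref{sub:mult} we deduce a version with multiplicities, which bears on a question of Ghosh--Kayal--Nandi--Venkitesh~\cite{GKNV}.
\end{itemize}
\item In Section~\ref{sec:shuffle} we build families of polynomials whose values at each vertex are, in some order, an arithmetic progression and a few prescribed numbers.
\item In Section~\ref{sec:doubling} we use these families to replace hypersurfaces by hyperplanes, and prove the upper bound.
\end{itemize}

\section{Covering all but a few vertices of the hypercube}\label{sec:results}

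\subsection{An exact formula in high dimensions}\label{sub:main}

An \emph{exact cover} of $B\subseteq\{0,1\}^n$ is a family of affine hyperplanes in $\R^n$ that covers every point of $B$ and no other vertex of the cube. We write $\ec(B)$ for the smallest size of an exact cover. Following Aaronson, Groenland, Grzesik, Johnston and Kielak~\cite{AGGJK}, let
$$\ec(n,k)=\max\{\ec(\{0,1\}^n\setminus S): S\subseteq\{0,1\}^n,\ |S|=k\}.$$
The Alon--F\"uredi theorem says that $\ec(n,1)=n$. If the size of $S$ is not restricted, then the maximum is $\Theta(2^n/n^2)$, by a lower bound from~\cite{AGGJK} and a recent upper bound of Johnston~\cite{Johnston}. Explicit sets that need exponentially many hyperplanes were found by Diamond and Yehudayoff~\cite{DY}.

The authors of~\cite{AGGJK} determined $\ec(\{0,1\}^n\setminus S)$ for $|S|\leq4$, partly by computer. It is $n-1$ when $|S|\in\{2,3\}$. When $|S|=4$, it is $n-1$ if some hyperplane contains exactly three points of $S$, and $n-2$ otherwise. For general $k$ and $n\geq 2^k$ they proved
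$$n-\log_2k\leq \ec(n,k)\leq n-2^k+\ec(2^k,k),$$
and they asked whether the upper bound can be made independent of $k$.

\begin{problem}[Aaronson--Groenland--Grzesik--Johnston--Kielak~{\cite[Problem 1]{AGGJK}}]\label{prob:C}
Does there exist a constant $C$ such that, for every $k$, the inequality $\ec(n,k)\leq n+C$ holds for all sufficiently large $n$?
\end{problem}

For a non-empty finite set $S\subset\R^n$, let $\rho(S)$ be the least degree of a real polynomial that is non-zero at exactly one point of $S$. This number can be computed by linear algebra, and it depends only on the affine isomorphism type of $S$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\geq1$ there is an $n_0(k)$ such that for all $n\geq n_0(k)$ and all $S\subseteq\{0,1\}^n$ with $|S|=k$,
$$\ec(\{0,1\}^n\setminus S)=n-\rho(S).$$
\end{theorem}

For $k\leq4$ this agrees with the values above. If $k\geq2$ then $\rho(S)\geq1$, with equality when $S$ is affinely independent. So the answer to Problem~\ref{prob:C} is yes, in the strongest possible form.

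\begin{corollary}
For every $k\geq2$ and all sufficiently large $n$, we have $\ec(n,k)=n-1$.
\end{corollary}

\subsection{The polynomial version of the problem}\label{sub:poly}

For a non-empty $S\subseteq\{0,1\}^n$, let $\ndeg(S)$ be the least degree of a real polynomial that is non-zero at every point of $S$ and zero at all other vertices. This is the \emph{nondeterministic degree} of the indicator function of $S$, see de Wolf~\cite{deWolf}. Multiplying the equations of an exact cover shows that $\ec(\{0,1\}^n\setminus S)\geq\ndeg(S)$.

The next proposition therefore gives the lower bound in Theorem~\ref{thm:main}, for every $n$. It is an instance of Cayley--Bacharach duality~\cite{EGH} and we do not claim it as new. Special cases of the lower bound appear in~\cite[Lemma 6]{AGGJK} and in the work of Ghosh, Kayal and Nandi~\cite{GKN}.

\begin{proposition}\label{prop:dual}
Every non-empty $S\subseteq\{0,1\}^n$ satisfies $\ndeg(S)=n-\rho(S)$, and this degree is attained by a polynomial with rational coefficients.
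\end{proposition}

\begin{proof}
Write $|x|=x_1+\dots+x_n$. A function $f$ on the cube has a unique multilinear representation, and this has the least degree among all polynomials representing $f$. By M\"obius inversion, the coefficient of $\prod_{i\in I}x_i$ in it is
\begin{equation}\label{eq:mobius}
(-1)^{|I|}\sum_{x\in\{0,1\}^n}(-1)^{|x|}f(x)\prod_{i\notin I}(1-x_i).
\end{equation}
In particular, a function that is non-zero at exactly one vertex has degree $n$. The product of the polynomials in the definitions of $\ndeg(S)$ and $\rho(S)$ is such a function, so $\ndeg(S)+\rho(S)\geq n$.

Conversely, let $W\subseteq\Q^S$ consist of the restrictions to $S$ of the rational polynomials of degree less than $\rho(S)$, where $W=\{0\}$ if $\rho(S)=0$. As $W$ contains no standard basis vector, $W^\perp$ lies in no coordinate hyperplane. Hence some $w\in W^\perp$ has no zero entry. Put $f(x)=(-1)^{|x|}w(x)$ on $S$, and $f=0$ at the other vertices. Then~\eqref{eq:mobius} vanishes whenever $n-|I|<\rho(S)$, so $f$ has degree at most $n-\rho(S)$.
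\end{proof}

\subsection{How much can extra dimensions help?}\label{sub:padding}

Let $B\subseteq\{0,1\}^r$ be non-empty. An exact cover of $\{0,1\}^r\setminus B$, together with the hyperplanes $x_i=1$ for $r<i\leq n$, is an exact cover of the complement of $B\times\{0\}^{n-r}$. The first version of~\cite{AGGJK} predicted that one can do no better.

\begin{conjecture}[see~{\cite[Section 4]{AGGJK}}]\label{conj:pad}
For all $n\geq r$,
$$\ec\big(\{0,1\}^n\setminus(B\times\{0\}^{n-r})\big)=n-r+\ec(\{0,1\}^r\setminus B).$$
\end{conjecture}

Wagner~\cite[Section 3.1]{Wagner} disproved this with a set of eight points, for $r=4$ and $n=6$. Theorem~\ref{thm:main} shows what the last term should be.

\begin{corollary}\label{cor:pad}
For every non-empty $B\subseteq\{0,1\}^r$ and all sufficiently large $n$,
$$\ec\big(\{0,1\}^n\setminus(B\times\{0\}^{n-r})\big)=n-r+\ndeg(B).$$
\end{corollary}

\begin{proof}
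We have $\rho(B\times\{0\}^{n-r})=\rho(B)=r-\ndeg(B)$ by Proposition~\ref{prop:dual}.
\end{proof}

It follows that Conjecture~\ref{conj:pad} fails for almost every $B$, by an amount exponential in $r$. Indeed, hyperplanes cut out at most $2^{r^2}$ different non-empty subsets of $\{0,1\}^r$, by~\cite[Lemma 9]{AGGJK}. So at most $(2^{r^2}+1)^t$ sets have an exact cover of size at most $t$, a count due to Alon (see~\cite{AGGJK}). Thus almost all $B$ have $\ec(\{0,1\}^r\setminus B)\geq(1-o(1))2^r/r^2$, whereas $\ndeg(B)\leq r$ for all $B$.

\subsection{Covers with multiplicities}\label{sub:mult}

Ghosh, Kayal, Nandi and Venkitesh~\cite[Question 1.2]{GKNV} asked when a hyperplane covering problem with multiplicities has the same answer as its polynomial version. Building on~\cite{GKN,Venkitesh}, they showed that it does if $S$ is invariant under permutations of the coordinates, the points of $S$ are to be covered exactly $t-1$ times, and all other vertices at least $t$ times. For sets of bounded size, no symmetry is needed.

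\begin{corollary}
Let $n\geq n_0(k)$, let $S\subseteq\{0,1\}^n$ have size $k$, and let $t\geq1$. The smallest multiset of hyperplanes that covers each point of $S$ exactly $t-1$ times, and every other vertex at least $t$ times, has size $n-\rho(S)+2t-2$. This is also the least degree of a polynomial with these orders of vanishing.
\end{corollary}

\begin{proof}
For the upper bound, add $t-1$ copies of each of $x_1=0$ and $x_1=1$ to the cover from Theorem~\ref{thm:main}. For the lower bound, multiply a polynomial with the given orders of vanishing by the polynomial in the definition of $\rho(S)$. The product vanishes to order exactly $t-1$ at one vertex, and to order at least $t$ at all others. Sauermann and Wigderson~\cite[Theorem 1.5]{SW} proved that every such polynomial has degree at least $n+2t-2$; the case $t=1$ is the Alon--F\"uredi theorem.
\end{proof}

\section{Shuffling an arithmetic progression}\label{sec:shuffle}

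From now on all polynomials have rational coefficients, and a polynomial is \emph{affine} if its degree is at most one. In this section we fix $N\geq1$ and $d\geq1$, and work in the variables $x=(x_1,\dots,x_N)$.

\subsection{The idea of the construction}\label{sub:idea}

Add $m$ new coordinates $y_1,\dots,y_m$, and consider $m+e$ hyperplanes of the form
$$y_1+\dots+y_m=L_j(x),\qquad j=1,\dots,m+e,$$
with $L_j$ affine. Suppose that at each vertex $x$ the values $L_j(x)$ are the numbers $1,\dots,m$, together with a multiset $R(x)$ of $e$ leftover numbers. Then the hyperplanes cover every vertex $(x,y)$ with $y\neq0$, and they cover $(x,0)$ precisely when $0\in R(x)$. Which of the $L_j$ are left over may depend on $x$, so $R(x)$ can be much more complicated than the values of $e$ affine functions.

There is one obvious restriction: the sum of the $t$-th powers of the elements of $R(x)$ must be a polynomial in $x$ of degree at most $t$. We will show that for rational multisets there is no other restriction, up to scaling. For the recursion we need this with products of $d$ affine functions in place of the $L_j$, and with a sign attached to the progression.

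Let $\C_d$ be the set of polynomials $L\ell^{d-1}$, where $L$ and $\ell$ are affine and $\ell$ is positive on $\{0,1\}^N$. Note that $\C_d$ contains all affine polynomials and is closed under multiplication by rational numbers. Let $X\subseteq\{0,1\}^N$ be non-empty. A \emph{$d$-system of size $e$ on $X$} assigns to each $x\in X$ a multiset $R(x)$ of $e$ rational numbers, in such a way that for every $t\geq1$ the function
$$x\mapsto\sum_{v\in R(x)}v^t$$
agrees on $X$ with a polynomial of degree at most $dt$. Finally, let $\sigma(x)$ be either the constant $1$ or the polynomial $1-2x_1$.

\begin{proposition}\label{prop:shuffle}
Let $R$ be a $d$-system of size $e$ on $X$. There are integers $m\geq0$ and $D\geq1$, and polynomials $c_1,\dots,c_{m+e}\in\C_d$, such that for every $x\in X$ the list $c_1(x),\dots,c_{m+e}(x)$ is a rearrangement of the $e$ elements of $R(x)$ together with the $m$ numbers
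$$\frac{\sigma(x)}{D},\quad\frac{2\sigma(x)}{D},\quad\dots,\quad\frac{m\sigma(x)}{D}.$$
\end{proposition}

The plan of the proof is borrowed from design theory. We first allow negative multiplicities, as Graver--Jurkat~\cite{GJ} and Wilson~\cite{Wilson} did for integral designs. We then use local exchanges to make the negative terms disjoint, in the spirit of Keevash~\cite{Keevash}. Finally we absorb them, using the symmetries of the cube.

We encode multisets in the ring $\Lambda$ of finite sums $\sum_v n_vT^v$, where $v\in\Q$, $n_v\in\Z$ and $T^vT^{v'}=T^{v+v'}$. For a polynomial $c$, let $T^c$ denote the $\Lambda$-valued function $x\mapsto T^{c(x)}$. Throughout the proof we put
$$F(x)=\sum_{v\in R(x)}T^v\qquad(x\in X).$$

\subsection{A solution with negative multiplicities}

\begin{lemma}\label{lem:signed}
The function $F$ agrees on $X$ with an integer linear combination of functions $T^c$ with $c\in\C_d$.
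\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be the group of all such combinations. For $g=\sum_v n_vT^v\in\Lambda$ define the moments $\mu_t(g)=\sum_v n_vv^t$, with $0^0=1$. Equivalently, $\mu_t(g)$ is the $t$-th derivative at $z=0$ of the function obtained from $g$ by substituting $T=\exp(z)$. We first find $G\in\mathcal{G}$ with
\begin{equation}\label{eq:moments}
\mu_t(G(x))=\mu_t(F(x))\qquad\text{for all }x\in X\text{ and }0\leq t<N.
\end{equation}

For $s\geq1$ and $\lambda\in\Q$, the element $(T^\lambda-1)(T-1)^{s-1}$ has $\mu_0=\dots=\mu_{s-1}=0$ and $\mu_s=s!\,\lambda$. Adding such elements for $s=1,\dots,N-1$ in turn, we can obtain $\mu_0=0$ and any rational values of $\mu_1,\dots,\mu_{N-1}$. So given $1\leq t<N$ and $\alpha\in\Q$, there is a $g=\sum_vn_vT^v$ with $\mu_t(g)=\alpha$ whose other moments of order less than $N$ vanish. For $c\in\C_d$, the function $\sum_vn_vT^{vc}$ lies in $\mathcal{G}$. Its $t$-th moment at $x$ is $\alpha c(x)^t$, and its other moments of order less than $N$ vanish.

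The powers $c^t$ with $c\in\C_d$ span the polynomials of degree at most $dt$ over $\Q$. To see this, suppose a linear functional vanishes on all of them. Then it vanishes on $(\beta_0+\beta_1x_1+\dots+\beta_Nx_N)^{dt}$ for all positive rational $\beta_i$, and hence identically in the $\beta_i$. Comparing coefficients, it vanishes on every monomial of degree at most $dt$.

Since $R$ is a $d$-system, we can therefore start from $e\cdot T^0$ and add elements of $\mathcal{G}$ that give each of $\mu_1,\dots,\mu_{N-1}$ its required value. This proves~\eqref{eq:moments}.

It remains to correct the error at each $a\in X$ separately. For a suitable integer $K\geq1$, the element $F(a)-G(a)$ is a Laurent polynomial in $U=T^{1/K}$ with integer coefficients. By~\eqref{eq:moments} it vanishes to order at least $N$ at $U=1$. As $(U-1)^N$ is monic, $F(a)-G(a)$ is an integer combination of elements $T^v(T^{1/K}-1)^N$. Let $\chi_i=x_i$ if $a_i=1$, and $\chi_i=1-x_i$ if $a_i=0$. The function
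$$T^v\prod_{i=1}^N\big(T^{\chi_i/K}-1\big)$$
equals $T^v(T^{1/K}-1)^N$ at $a$ and is zero at all other vertices. On expanding the product all exponents are affine, so this function lies in $\mathcal{G}$.
\end{proof}

\subsection{Making the negative terms disjoint}

Each number in the progression of Proposition~\ref{prop:shuffle} may be used only once. For this reason we need a representation of $F$ in which the negative terms never repeat a value.

\begin{lemma}\label{lem:disjoint}
There are finite lists $(f_i)$ and $(b_j)$ of polynomials in $\C_d$ such that
$$F=\sum_iT^{f_i}-\sum_jT^{b_j}\quad\text{on }X,$$
and the numbers $\sigma(p)b_j(p)$, taken over all $j$ and all $p\in\{0,1\}^N$, are positive and pairwise distinct.
\end{lemma}

\begin{proof}
A \emph{ramp} with centre $a\in\{0,1\}^N$ and weights $w_1,\dots,w_N$ is the affine function $h=\sum_iw_i(x_i-a_i)$. It vanishes at $a$. Call the weights \emph{admissible} if $\sigma(p)h(p)>0$ for every vertex $p\neq a$. The admissible weights form an open cone, and this cone is non-empty. Indeed, on the cube $|x_i-a_i|=(1-2a_i)(x_i-a_i)$, so we may take
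$$h=\sum_{i=1}^N|x_i-a_i|\quad\text{if }\sigma=1,\qquad h=\sigma(a)\Big(\sum_{i=2}^N|x_i-a_i|-N|x_1-a_1|\Big)\quad\text{if }\sigma=1-2x_1.$$

\medskip\noindent\emph{The exchanges.}
By Lemma~\ref{lem:signed} we can write $F=\sum_{j\in J}\eps_jT^{c_j}$ on $X$, where $J$ is finite, $\eps_j=\pm1$, and $c_j=L_j\ell_j^{d-1}\in\C_d$. Put $M_j=\ell_j^{d-1}$. Then $M_j$ is positive on the cube, and $c_j+M_jh\in\C_d$ for every affine $h$.

Let $u\in X$. The coefficients of $F(u)$ are non-negative. Hence we can match every index $j$ with $\eps_j=-1$ to its own index $j'$ with $\eps_{j'}=1$ and $c_{j'}(u)=c_j(u)$. Fix such a matching for each $u$, and call its members $\pi=\{j,j'\}$ the \emph{pairs at $u$}. Pairs at different points are regarded as different, even if they consist of the same indices.

For every $j\in J$ and $a\in X$, take a ramp $h_{j,a}$ with centre $a$. For every pair $\pi$ at $u$ and every $a\in X\setminus\{u\}$, take a ramp $h_{\pi,a}$ with centre $a$. Each of these ramps has its own $N$ rational weights, which we choose at the end. Whatever the weights are, the following identities hold on $X$, for each $j\in J$ and each pair $\pi$ at $u$:
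\begin{align}
\eps_jT^{c_j}\prod_{a\in X}\big(1-T^{M_jh_{j,a}}\big)&=0,\label{eq:ex1}\\
\sum_{j\in\pi}\eps_jT^{c_j+M_jh_{j,u}}\prod_{a\in X\setminus\{u\}}\big(1-T^{M_jh_{\pi,a}/M_j(u)}\big)&=0.\label{eq:ex2}
\end{align}
Indeed, a factor indexed by $a$ vanishes at $a$. This proves~\eqref{eq:ex1}, and it proves~\eqref{eq:ex2} away from $u$. At $u$, the two summands of~\eqref{eq:ex2} are $\eps_jT^{c_j(u)}\prod_a(1-T^{h_{\pi,a}(u)})$ for $j\in\pi$, and these cancel.

Expand all the left-hand sides of~\eqref{eq:ex1} and~\eqref{eq:ex2}, and subtract them from $\sum_j\eps_jT^{c_j}$. The original terms cancel, and so do the terms $\eps_jT^{c_j+M_jh_{j,u}}$ for which $j$ belongs to a pair at $u$. We are left with a representation of $F$ on $X$ as a signed sum of terms $T^c$, whose exponents lie in $\C_d$ and are of two kinds.
\begin{itemize}
\item For $j\in J$ and non-empty $A\subseteq X$, we have the exponent
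$$c_{j,A}=c_j+M_j\sum_{a\in A}h_{j,a},\qquad\text{with sign }\eps_j(-1)^{|A|+1},$$
unless $A=\{u\}$ and $j$ belongs to a pair at $u$.
\item For a pair $\pi$ at $u$, an index $j\in\pi$ and a non-empty $B\subseteq X\setminus\{u\}$, we have the exponent
$$c_{j,\pi,B}=c_j+M_j\Big(h_{j,u}+\frac{1}{M_j(u)}\sum_{a\in B}h_{\pi,a}\Big),\qquad\text{with sign }\eps_j(-1)^{|B|+1}.$$
\end{itemize}
An index $j$ with $\eps_j=-1$ belongs to a pair at every $u\in X$, so the remaining terms with $|A|=1$ are positive. Thus every negative term involves at least two ramps. In every term the ramps have distinct centres.

\medskip\noindent\emph{Choosing the weights.}
Let $b$ be the exponent of a negative term and let $p\in\{0,1\}^N$. Regard $\sigma(p)b(p)$ as an affine function of all the weights. The $i$-th weight of a ramp with centre $a$ has a non-zero coefficient in this function if and only if the ramp is involved in $b$ and $p_i\neq a_i$. Let $\E$ be the set of ramps involved in $b$ whose centre is not $p$. Since $\E$ is non-empty, the set of weights with a non-zero coefficient determines both $\E$ and $p$.

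We claim that $\E$ and $p$ determine the negative term. The table lists the four possible forms of $\E$, and for each of them all terms with at least two ramps that can give rise to it. Here $\pi$ is a pair at $u$ containing $j$, and there is at most one such pair for given $j$ and $u$. Some of the listed terms may not exist, for instance when $p\notin X$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$\E$ & possible exponents\\\hline
$\{h_{j,a}:a\in A\}$, with $|A|\geq2$ & $c_{j,A}$ and $c_{j,A\cup\{p\}}$\\
$\{h_{j,u}\}$ & $c_{j,\{u,p\}}$ and $c_{j,\pi,\{p\}}$\\
$\{h_{j,u}\}\cup\{h_{\pi,a}:a\in B\}$, with $B\neq\varnothing$ & $c_{j,\pi,B}$ and $c_{j,\pi,B\cup\{p\}}$\\
$\{h_{\pi,a}:a\in B\}$, with $B\neq\varnothing$ & $c_{j,\pi,B}$ and $c_{j',\pi,B}$, where $\pi=\{j,j'\}$ and $u=p$
\end{tabular}
\end{center}
In each row the two terms have opposite signs, which proves the claim.

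It follows that the functions $\sigma(p)b(p)$, over all negative terms and all vertices $p$, have pairwise different linear parts. Since the admissible weights form a non-empty open set, there is a rational admissible choice at which these linear parts take distinct values. These values are positive, because $M_j>0$ on the cube and $\E$ is non-empty. After multiplying all weights by a large integer, the numbers $\sigma(p)b(p)$ are themselves positive and distinct.
\end{proof}

\subsection{Absorbing the negative terms}

\begin{proof}[Proof of Proposition~\ref{prop:shuffle}]
Take the representation in Lemma~\ref{lem:disjoint}, and let $V$ be the set of all the numbers $\sigma(p)b_j(p)$. For $a\in\{0,1\}^N$, let $x\oplus a$ be obtained from $x$ by replacing $x_i$ with $1-x_i$ whenever $a_i=1$. This is an affine map that permutes the vertices, so
$$b_j^a(x)=\sigma(a)\,b_j(x\oplus a)$$
belongs to $\C_d$. Also $b_j^0=b_j$. At each vertex $x$ we have $\sigma(a)=\sigma(x)\sigma(x\oplus a)$, and $x\oplus a$ runs through all vertices as $a$ does. Since no element of $V$ arises twice,
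$$\sum_j\sum_{a\in\{0,1\}^N}T^{b_j^a}=\sum_{v\in V}T^{v\sigma}.$$
Adding this identity to the representation of $F$ cancels all negative terms, and gives
$$F+\sum_{v\in V}T^{v\sigma}=\sum_iT^{f_i}+\sum_j\sum_{a\neq0}T^{b_j^a}\quad\text{on }X.$$
The set $V$ consists of finitely many positive rationals, so $V\subseteq\{1/D,2/D,\dots,m/D\}$ for some $m$ and $D$. For each $v$ in this progression that is not in $V$, add $T^{v\sigma}$ to both sides, noting that $v\sigma\in\C_d$. The exponents on the right-hand side are now the required polynomials. Setting $T=1$ shows that there are $m+e$ of them.
\end{proof}

\section{Replacing hypersurfaces by hyperplanes}\label{sec:doubling}

\subsection{The cost of a set}

A bounded set in a large cube need not have any constant coordinates, but it must have many equal ones. We therefore add dimensions by repeating the first coordinate. Let $N\geq1$, let $S\subseteq\{0,1\}^N$ be non-empty, and let $Z\subseteq\{0,1\}^N\setminus S$. For $m\geq0$ put
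$$S^{+m}=\{(x,x_1,\dots,x_1):x\in S\}\subseteq\{0,1\}^{N+m},\qquad Z^{[m]}=\big((S\cup Z)\times\{0,1\}^m\big)\setminus S^{+m}.$$
An \emph{$m$-cover} of $(S,Z)$ is a family of hyperplanes in $\R^{N+m}$ that covers $Z^{[m]}$ and misses $S^{+m}$. Such families exist, since every vertex lies on a hyperplane that contains no other vertex. Each of them has at least $m$ members, by the Alon--F\"uredi theorem applied to $\{x\}\times\{0,1\}^m$ for some $x\in S$. So we can define
$$\cost_S(Z)=\min\{|\mathcal{H}|-m:\ m\geq0,\ \mathcal{H}\text{ is an $m$-cover of }(S,Z)\}.$$
Call the new coordinates $y_1,y_2,\dots$. Adding the hyperplane $x_1+y_{m+1}=1$ turns an $m$-cover into an $(m+1)$-cover, so the minimum is attained for all sufficiently large $m$.

Write $Z(q)$ for the set of vertices at which a polynomial $q$ vanishes. Theorem~\ref{thm:main} will follow quickly from the next statement.

\begin{theorem}\label{thm:cost}
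If $q$ has degree at most $d$ and no zero in $S$, then $\cost_S(Z(q))\leq d$.
\end{theorem}

We begin with two rules for combining covers.

\begin{lemma}\label{lem:rules}
Let $Z,Z_1,\dots,Z_s\subseteq\{0,1\}^N\setminus S$.
\begin{enumerate}[(i)]
\item If $Z\subseteq Z_1\cup\dots\cup Z_s$, then $\cost_S(Z)\leq\cost_S(Z_1)+\dots+\cost_S(Z_s)$.
\item For every $m\geq0$ we have $\cost_S(Z)\leq\cost_{S^{+m}}(Z^{[m]})-m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take an optimal $m_i$-cover of each $(S,Z_i)$, using disjoint blocks of new coordinates, and let $m=\sum_i m_i$. Viewed in $\R^{N+m}$, all these hyperplanes miss $S^{+m}$. The $i$-th family covers a vertex $(x,y)$ if $x\in Z_i$, and also if $x\in S$ and some coordinate in the $i$-th block differs from $x_1$. So their union is an $m$-cover of $(S,Z)$.

For (ii), note that $S^{+m}\cup Z^{[m]}=(S\cup Z)\times\{0,1\}^m$ and $(S^{+m})^{+m'}=S^{+(m+m')}$. Hence an $m'$-cover of $(S^{+m},Z^{[m]})$ is an $(m+m')$-cover of $(S,Z)$.
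\end{proof}

\subsection{Doubling the degree}

The discussion in~\S\ref{sub:idea} suggests a direct approach to Theorem~\ref{thm:cost}: let $R(x)$ be the roots of a monic polynomial of degree $d$ whose constant term is a multiple of $q(x)$. The difficulty is that the roots must be rational. Even if $q$ takes only two values and the other coefficients are kept fixed, we would need two monic polynomials of degree $d$ that split over $\Q$ and differ by a non-zero constant. Finding these for every $d$ is the ideal Prouhet--Tarry--Escott problem, see~\cite{BI}. We will only ever split quadratic polynomials, and apply the construction repeatedly.

Call an integer $d\geq1$ \emph{good} if Theorem~\ref{thm:cost} holds for this $d$, for all $N$ and $S$, under the additional assumption that $q$ agrees on $S$ with a product of $d$ affine polynomials. The number $1$ is good, because an affine $q$ with no zero in $S$ is either a non-zero constant or defines a hyperplane that misses $S$.

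\begin{lemma}\label{lem:step}
Let $d$ be good, and let $R$ be a $d$-system of size $e$ on $S\cup Z$. Suppose that $0\in R(x)$ for all $x\in Z$, and $0\notin R(x)$ for all $x\in S$. Then $\cost_S(Z)\leq de$.
\end{lemma}

\begin{proof}
Let $\sigma=1$ if $d$ is even and $\sigma=1-2x_1$ if $d$ is odd, so that $\sigma=(1-2x_1)^d$ on the cube. Apply Proposition~\ref{prop:shuffle} with $X=S\cup Z$ to obtain $m$, $D$ and $c_1,\dots,c_{m+e}$. Introduce $dm$ new coordinates, arranged as an $m\times d$ array $y=(y_{is})$, and put
$$\phi(x,y)=\frac1D\sum_{i=1}^m\Big(\sigma(x)-\prod_{s=1}^d(1-x_1-y_{is})\Big).$$
This polynomial has degree at most $d$. At a vertex, the factor $1-x_1-y_{is}$ equals $1-2x_1$ if $y_{is}=x_1$, and $0$ otherwise. Therefore
$$\phi(x,y)=\frac{\nu(x,y)\,\sigma(x)}{D},$$
where $\nu(x,y)\in\{0,1,\dots,m\}$ is the number of rows of $y$ that have an entry different from $x_1$.

Consider the $m+e$ polynomials $q_j(x,y)=c_j(x)-\phi(x,y)$, each of degree at most $d$. On $S^{+dm}$ we have $\phi=0$, so $q_j$ agrees there with $c_j$, which is a product of $d$ affine polynomials. Moreover $c_j(x)\neq0$ for $x\in S$, since neither $R(x)$ nor the progression contains $0$. As $d$ is good,
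$$\cost_{S^{+dm}}(Z(q_j))\leq d\qquad\text{for every }j.$$

Now let $(x,y)\in Z^{[dm]}$. If $\nu(x,y)\geq1$, then $\phi(x,y)$ is a member of the progression. If $\nu(x,y)=0$, then $x\in Z$ and $\phi(x,y)=0\in R(x)$. In both cases $\phi(x,y)=c_j(x)$ for some $j$. So the sets $Z(q_j)$ cover $Z^{[dm]}$, and Lemma~\ref{lem:rules} gives
\[\cost_S(Z)\leq\cost_{S^{+dm}}(Z^{[dm]})-dm\leq d(m+e)-dm=de.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:double}
If $d$ is good, then so is $2d$.
\end{lemma}

\begin{proof}
Let $q$ have degree at most $2d$ and no zero in $S$, and suppose that it agrees on $S$ with a product of $2d$ affine polynomials. Grouping the factors, we have $q=fg$ on $S$, where $f$ and $g$ have degree at most $d$. For $x\in S\cup Z(q)$, let $R(x)$ be the multiset of roots of
$$z^2-\big(f(x)+g(x)\big)z+q(x).$$
If $x\in S$, the roots are $f(x)$ and $g(x)$, and both are non-zero. If $x\in Z(q)$, the roots are $0$ and $f(x)+g(x)$. In particular they are always rational. Their power sums are given by the polynomials
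$$P_0=2,\qquad P_1=f+g,\qquad P_t=(f+g)P_{t-1}-qP_{t-2}\quad(t\geq2),$$
and $\deg P_t\leq dt$ by induction. So $R$ is a $d$-system of size $2$, and Lemma~\ref{lem:step} gives $\cost_S(Z(q))\leq2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Suppose first that $d$ is a power of two. Then $d$ is good by Lemma~\ref{lem:double}. For any $q$ as in the theorem, $R(x)=\{q(x)\}$ is a $d$-system of size $1$ on $S\cup Z(q)$, so Lemma~\ref{lem:step} gives $\cost_S(Z(q))\leq d$.

In general, choose $m\geq0$ such that $d+m$ is a power of two. The polynomial
$$q(x)\prod_{i=1}^m(1-x_1-y_i)$$
has degree at most $d+m$, has no zero in $S^{+m}$, and vanishes on $Z(q)^{[m]}$. By the first case and Lemma~\ref{lem:rules}, we get $\cost_S(Z(q))\leq(d+m)-m=d$.
\end{proof}

\subsection{From repeated coordinates to arbitrary sets}

The last step is a pigeonhole argument on the coordinates, similar to the one in~\cite[Lemma 8]{AGGJK}.

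\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was proved in~\S\ref{sub:poly}. For the upper bound, first consider any non-empty $S_0\subseteq\{0,1\}^N$. By Proposition~\ref{prop:dual}, there is a polynomial $q$ of degree $N-\rho(S_0)$ with $Z(q)=\{0,1\}^N\setminus S_0$. An $m$-cover of $(S_0,Z(q))$ is the same as an exact cover of the complement of $S_0^{+m}$. So Theorem~\ref{thm:cost} shows that
\begin{equation}\label{eq:final}
\ec\big(\{0,1\}^{N+m}\setminus S_0^{+m}\big)\leq N+m-\rho(S_0)
\end{equation}
for all sufficiently large $m$. Fix $m=m(k)$ such that~\eqref{eq:final} holds for each of the finitely many pairs $(N,S_0)$ with $1\leq N\leq2^k$, and put $n_0(k)=2^k(m+1)$.

Let $n\geq n_0(k)$ and let $S\subseteq\{0,1\}^n$ have size $k$. Call two coordinates equivalent if they are equal at every point of $S$. There are $N\leq2^k$ equivalence classes, so one of them has at least $m+1$ members. Reorder the coordinates so that $1,\dots,N$ represent the classes and $N+1,\dots,N+m$ are equivalent to $1$. Let $S_0$ be the projection of $S$ to the first $N$ coordinates. Then $S_0$ is affinely isomorphic to $S$, so $\rho(S_0)=\rho(S)$, and the projection of $S$ to the first $N+m$ coordinates is $S_0^{+m}$.

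Take the hyperplanes given by~\eqref{eq:final}, viewed in $\R^n$. For each $i>N+m$ add the hyperplane $x_i+x_{i'}=1$, where $i'\leq N$ is equivalent to $i$. A vertex is missed by all these hyperplanes if and only if its first $N+m$ coordinates form a point of $S_0^{+m}$ and $x_i=x_{i'}$ for all $i>N+m$, that is, if and only if it lies in $S$. The number of hyperplanes is at most $(N+m-\rho(S))+(n-N-m)=n-\rho(S)$.
\end{proof}

\section{Concluding remarks}

We have shown that for sets of bounded size in high dimensions, nothing is lost by forgetting that a union of hyperplanes is defined by a product of linear factors. The threshold $n_0(k)$ given by the proof is enormous, since each use of Lemma~\ref{lem:step} can increase the dimension at least exponentially, and these uses are nested.

Some dependence on $k$ is necessary. If every $k$-element subset of $\{0,1\}^n$ has a complement that can be exactly covered by at most $n$ hyperplanes, then the count in~\S\ref{sub:padding} gives $\binom{2^n}{k}\leq(2^{n^2}+1)^n$. It follows that $n_0(k)\geq(1-o(1))\sqrt{k}$. We do not know where between these bounds the truth lies.

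\begin{problem}
Does Theorem~\ref{thm:main} hold with $n_0(k)$ bounded by a polynomial in $k$?
\end{problem}

Alon and F\"uredi~\cite{AF} also treated larger grids. Their theorem implies, as in~\S\ref{sub:poly}, that at least $sn-\rho(S)$ hyperplanes are needed to cover $\{0,1,\dots,s\}^n\setminus S$ while missing $S$. Our absorption step uses that the affine symmetries of the cube act transitively on its vertices, and the corresponding statement is false for $s\geq2$.

\begin{problem}
Fix $s\geq2$ and $k\geq1$, and let $n$ be large. For which $k$-element sets $S\subseteq\{0,1,\dots,s\}^n$ is the bound $sn-\rho(S)$ attained?
\end{problem}

\end{document}
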